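# A Truthful Approximation Scheme for Assured Accuracy Crowdsourcing with Ranked, Possibly Correlated Workers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an ex-post truthful polynomial-time approximation scheme for the assured accuracy bandit that constrains the true probability of error. We assume that true labels are revealed during learning, that one safe jury is known, and that some unknown ranking of the workers holds on every type of task. Errors may be correlated through the task type. With high probability, every task meets the accuracy target, and every task after exploration costs at most $1+\varepsilon$ times the optimum. The running time has exponent $O(1/\varepsilon)$. Under Gap-ETH this order is optimal for ranked crowds. Without a ranking, no constant factor is achievable in polynomial time unless P = NP.

**Keywords:** Mechanism Design, Multi-armed Bandit, Crowdsourcing, Approximation Schemes

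## 1. INTRODUCTION

Consider a hospital that sends each scan to a panel of outside readers and follows their majority. It wants the cheapest panel whose error rate is below a prescribed limit. The readers' abilities are unknown and their costs are private. Some scans are harder than others, so the readers tend to err together. There are also far too many panels to try them all.

Jain, Gujar, Zoeter and Narahari [1] introduced the Assured Accuracy Bandit (AAB) for such problems, with independent workers. Their CCB algorithm learns the qualities and is ex-post monotone. However, it optimizes over all subsets of workers, and it constrains a surrogate that does not bound the error. For a large panel of coin flippers, the surrogate is near zero and the error is $1/2$. They left scalability, a better constraint, and weighted voting as open problems. The full version [2] allows general error functions if the optimization can be solved. Its efficient variant treats a linear bound that gives a knapsack problem.

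We address all three problems and also allow correlation. We prove the following for $n$ workers and any $\varepsilon\in(0,1]$.

- **A general mechanism (Theorem 1).** Suppose a constraint stays satisfied when a worker is replaced by a better one in a known ranking. Then a deterministic truthful mechanism satisfies it exactly, at $1+\varepsilon$ times the minimum cost. It makes $(n/\varepsilon)^{O(1/\varepsilon)}$ feasibility tests, up to logarithmic factors in the cost range.
- **Learning (Theorems 2 and 3).** Given revealed labels and one safe jury, an ex-post truthful mechanism attains the same ratio after exploration, with high probability. This holds for majority voting in ranked, correlated crowds, and for optimally weighted voting among independent workers of quality at least $1/2$. The accuracy guarantee of the version for correlated crowds holds under arbitrary dependence between workers.
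- **Limits (Theorems 4 and 5).** For ranked crowds, the exponent must be $\Omega(1/\varepsilon)$ under Gap-ETH. For unranked crowds, every constant factor is NP-hard.

Offline jury selection under a budget has been studied through hardness results and heuristics [4, 5]. Dean et al. [6] approximate a Chernoff surrogate for known, independent, repeatable sources, and show that it is tight as the error target tends to zero. Neoh et al. [7] allow correlation but value a committee by its best member. None of these works considers incentives. Truthful approximation schemes are known for knapsack constraints [8], and a truthful-in-expectation reduction is known when all agents are interchangeable [10]. Our constraints are nonlinear and our workers are not interchangeable.

Several tools are borrowed. We enumerate rounded profiles as in [10, 11, 12], combine monotone rules as in [8, 9], and use a special case of Gale's theorem on greedy assignment [13]. The new steps are to enumerate lists of prices instead of sets of workers, and to keep the resulting approximate rule monotone while the ranking and the constraint are both being learnt.

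## 2. THE MODEL

There are $n\ge2$ workers and $T$ binary tasks. Worker $i$ has a private cost $c_i\in(1,R)$ per task, where $R\geq 2$, and submits one bid $b_i\in(1,R)$. Its utility is payment minus cost. We write $c(S)=\sum_{i\in S}c_i$, and similarly $b(S)$.

Let $X_i^t\in\{0,1\}$ indicate whether $i$ would answer task $t$ correctly. The vectors $X^t$ are i.i.d., and $q_i=E[X_i^t]$. The table $(X_i^t)$ is called a *realization*. As in [1], the true label is revealed after the task, so the requester sees $X_i^t$ for every hired worker.

### 2.1 Assured Accuracy with Ranked Workers

A *jury* is a nonempty set of workers whose votes are counted. The requester may hire additional workers and ignore their votes. Let $f(S)$ be the probability that jury $S$ decides wrongly, with ties broken by a fair coin. For an error target $e$, the benchmark is

$$\mathrm{OPT}(c)=\min\{c(S): f(S)\le e\}.\tag{1}$$

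The requester knows one *safe* jury $S_0$, together with a voting rule for it whose error is at most $e$. In [1], this is the whole crowd. We study three settings.

- **(I)** Workers are independent and vote by majority.
- **(W)** Workers are independent with $q_i\ge1/2$, and $f(S)$ is the least error of a weighted majority of $S$ with nonnegative weights.
- **(C)** Workers form a *ranked crowd* and vote by majority. Each task has a hidden random type $\theta$. Given $\theta$, workers are correct independently with probabilities $p_i(\theta)$. For each pair $i,j$, either $p_i(\theta)\ge p_j(\theta)$ for all $\theta$, or the reverse holds for all $\theta$.

In (C), the types, their distribution, the functions $p_i$ and the ranking are all unknown. This setting contains (I), the Rasch model, and the permutation model of [14] with randomly drawn tasks. For $i\in S$ and $j\notin S$, it gives

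$$f(S-i+j)-f(S)=E\big[(p_i(\theta)-p_j(\theta))\,d(\theta)\big]\le\max(q_i-q_j,0).\tag{2}$$

Here $d(\theta)\in[0,1]$ is the drop in conditional error when the exchanged vote changes from wrong to right.

Let $\mathcal A_i(b)$ be the number of tasks for which $i$ is hired. An allocation rule is *ex-post monotone* if $\mathcal A_i$ is nonincreasing in $b_i$ for every realization and every $b_{-i}$.

## 3. THE PRICE LADDER ALGORITHM

Given a ranking, an *upgrade* replaces a member of a jury by a higher ranked non-member. A jury *dominates* $S$ if it is obtained from $S$ by zero or more upgrades.

### 3.1 Ladders

Put $\delta=\varepsilon/6$. Let $\lceil x\rceil_\delta$ be the least power of $1+\delta$ that is at least $x$, and let $\Gamma=\{\lceil x\rceil_\delta:1<x<R\}$. Divide the positive integers $r$ into *blocks* according to $\lfloor\log_{1+\delta}r\rfloor$.

A *ladder* is a list of prices $\tau_1\ge\dots\ge\tau_k$ from $\Gamma$, with $1\le k\le n$, that is constant on blocks and has $\tau_k\ge\delta\tau_1/(2n)$. Its *level* is $\lambda(\tau)=\lceil\sum_r\tau_r\rceil_\delta$. Ladders and levels do not depend on the bids. There are $\Lambda=O(\varepsilon^{-1}\log(nR))$ levels.

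We regard $\tau_r$ as the price of seat $r$. A jury *fits* $\tau$ if its members can be placed one per seat, filling all seats, with each bid at most the price of its seat.

**Lemma 3.1** *There are at most $(n/\varepsilon)^{O(1/\varepsilon)}\log R$ ladders. For any bids, every jury $S$ fits a ladder of level at most $(1+\varepsilon)b(S)$.*

*Proof.* Fix $k$ and $\tau_1$, which can be done in $n|\Gamma|$ ways. Let $a=1+\lfloor\log_{1+\delta}(2n/\delta)\rfloor$. There are at most $a$ blocks and at most $a$ available prices. Hence there are at most $\binom{2a}{a}\le4^a$ nonincreasing assignments of prices to blocks. This proves the count.

Sort the bids in $S$ as $b_{(1)}\ge\dots\ge b_{(k)}$, and let $\bar r$ be the first index in the block of $r$. Set
$$\tau_r=\big\lceil\max(b_{(\bar r)},\ \delta b_{(1)}/n)\big\rceil_\delta .$$
This is a ladder because $\tau_1\le2b_{(1)}$, and $S$ fits it.

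Suppose exactly $t$ bids in $S$ exceed $x$. Then $b_{(\bar r)}>x$ implies $r<(1+\delta)\bar r\le(1+\delta)t$. Integrating over $x\geq 0$ gives $\sum_r b_{(\bar r)}\le(1+\delta)b(S)$. Therefore
$$\lambda(\tau)\le(1+\delta)^2(1+2\delta)\,b(S)\le\exp(4\delta)\,b(S)\le(1+\varepsilon)\,b(S).\qquad\square$$

To *fill* a ladder, visit its seats from the cheapest to the most expensive. Give each seat to the highest ranked unseated worker whose bid is at most its price. Call the resulting jury $G(\tau,b)$. It is undefined if some seat has no eligible worker.

**Lemma 3.2** *Fix a ranking.*

*(a) If $S$ fits $\tau$, then $G(\tau,b)$ is defined and dominates $S$.*

*(b) Let $b'$ be obtained from $b$ by raising the bid of $i$. If $G(\tau,b')$ is defined, then $G(\tau,b)$ is defined and dominates it. If $G(\tau,b)$ is defined and omits $i$, then $G(\tau,b')=G(\tau,b)$.*

*Proof.* (a) We maintain a valid seating that agrees with the filling procedure on the seats visited so far, and whose jury dominates $S$. We start from a seating of $S$.

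Let $j$ occupy the next seat in this seating. Then $j$ is eligible and not yet chosen, so the procedure chooses some $j'$ ranked at least as high. If $j'=j$, nothing changes. If $j'$ is outside the current jury, replace $j$ by $j'$, which is an upgrade. Otherwise $j'$ occupies an unvisited seat whose price is at least as large, and we swap the two workers.

(b) The jury $G(\tau,b')$ also fits $\tau$ under $b$, so (a) gives the first claim. For the second, making a worker who is never chosen eligible for fewer seats changes no choice. $\square$

### 3.2 Confidence Bounds That Respect the Ranking

*Checkpoint* $\ell\geq 0$ occurs after $2^\ell$ tasks, provided $2^\ell<T$. At this checkpoint we rank workers by their empirical qualities $\hat q_i$ on those tasks, breaking ties by index. Fix a confidence parameter $\mu\in(0,1/2)$.

**Lemma 3.3** *In each setting, the first $2^\ell$ rows of the realization determine a voting rule and a number $U_\ell(S)$ for each jury $S$, computable in time $\mathrm{poly}(n,2^\ell)$. With probability at least $1-\mu$, the following hold for all $\ell$ and $S$.*

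- **(U1)** *The voting rule for $S$ has error at most $U_\ell(S)$. In particular, $f(S)\le U_\ell(S)$.*
- **(U2)** *$U_\ell(S)\le f(S)+w_\ell$.*
- **(U3)** *No upgrade in the ranking of checkpoint $\ell$ increases $U_\ell$.*

*Here $\mu_\ell=\mu/((\ell+1)(\ell+2))$, and*
$$w_\ell=3n\xi_\ell,\qquad \xi_\ell^2=2^{-\ell-1}\ln(2n/\mu_\ell)\qquad\text{in (I) and (W)},$$
$$w_\ell=4n^2\xi_\ell,\qquad \xi_\ell^2=2^{-\ell-1}\ln(2^{n+1}/\mu_\ell)\qquad\text{in (C)}.$$
*The construction for (C) satisfies (U1) with probability at least $1-\mu$ for every distribution of $X^t$.*

*Proof.* Write $\xi=\xi_\ell$.

*Settings (I) and (W).* By Hoeffding's inequality, with probability at least $1-\mu$ we have $|\hat q_i-q_i|\le\xi$ for all $i$ and $\ell$. In (I), set $\tilde q_i=\max(0,\hat q_i-\xi)$ and use majority.

In (W), round $\max(1/2,\hat q_i-\xi)$ down to the nearest $\tilde q_i$ whose odds $\tilde q_i/(1-\tilde q_i)$ equal $(1+\xi)^{a_i}$ for an integer $a_i\ge0$. Consecutive such values differ by at most $\xi$. Use the weights $a_i$. They are proportional to the log odds, so they are optimal for the qualities $\tilde q$ [15].

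In both cases $q_i-3\xi\le\tilde q_i\le q_i$. Let $U_\ell(S)$ be the error of the chosen rule under $\tilde q$. A dynamic program over the vote total computes it, since in (W) we have $a_i\le\max(0,\log_{1+\xi}(1/\xi))$.

The error of a vote with fixed nonnegative weights is nonincreasing and 1-Lipschitz in each quality. The same holds for its minimum over the weights. This gives (U1) and (U2). Finally, $U_\ell(S)$ is a symmetric nonincreasing function of $(\tilde q_i)_{i\in S}$, and $\tilde q_i$ is nondecreasing in $\hat q_i$. This gives (U3).

*Setting (C).* Let $\hat f(S)$ be the empirical majority error, counting a tie as $1/2$. For any distribution, Hoeffding's inequality gives $|\hat f(S)-f(S)|\le\xi$ for all $S$ and $\ell$ with probability at least $1-\mu$. Singleton juries then give $|\hat q_i-q_i|\le\xi$.

Let $\mathrm{pos}(i)$ be the position of $i$ in the ranking, with 1 the best. Use majority, and define
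$$U_\ell(S)=\hat f(S)+\xi+4\xi\sum_{i\in S}\mathrm{pos}(i).$$
Property (U1) is immediate, and (U2) follows from $2+2n(n+1)\le4n^2$. An upgrade from $i$ to $j$ has $q_i-q_j\le2\xi$. By (2), it raises $\hat f$ by at most $4\xi$. It lowers the last term by at least $4\xi$, which proves (U3). $\square$

Call a realization *good* if (U1)–(U3) hold. This event does not depend on the bids.

### 3.3 Stopping and Releasing Workers

Let $G_\ell(\tau,b)$ be the filled ladder under the ranking of checkpoint $\ell$. Put $u_\ell(\tau,b)=U_\ell(G_\ell(\tau,b))$, or $\infty$ if the jury is undefined.

A pair $(\tau,h)$ of a ladder and a checkpoint is *certified* if $u_h(\tau,b)\le e$. We order pairs by level, then by checkpoint, then lexicographically by ladder.

> **ALGORITHM 1: Price Ladder (PL)**
>
> **Input:** bids $b$, target $e$, safe jury $S_0$, parameters $\varepsilon,\mu,T$
>
> 1. Hire all workers and answer each task with $S_0$. *(Explore)*
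> 2. At each checkpoint $\ell$, find the first certified pair $(\tau,h)$ with $h\le\ell$, if there is one. Stop exploring if it exists and every ladder $\tau'$ of lower level has $u_\ell(\tau',b)>e+w_\ell$.
> 3. On stopping, set $s(b)=\ell$ and $J(b)=G_h(\tau,b)$.
> 4. Release each worker $i$ for which both of the following hold:
>    - (a) $s(z,b_{-i})$ is nonincreasing in $z$ on $[b_i,R)$;
>    - (b) $i\notin J(z,b_{-i})$ for all $z\in[b_i,R)$.
> 5. For the remaining tasks, hire all unreleased workers. Answer with $J(b)$, using its voting rule from checkpoint $h$. *(Exploit)*

We set $s(b)=\infty$ if exploration never stops. For a fixed realization, Steps 2 and 3 define $s$ and $J$ at every bid vector.

Step 4 uses only observed data. Steps 2 and 3 depend on a bid $z$ only through $\lceil z\rceil_\delta$, so $|\Gamma|$ simulations per worker suffice. A simulation that has not stopped by checkpoint $s(b)$ already violates (a). By (b), members of $J(b)$ are never released.

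## 4. KEY RESULTS

We begin with a known constraint, which need not come from voting.

**Theorem 1** *Let $\mathcal F$ be a nonempty family of juries that is closed under upgrades in a known ranking and is given by a membership test. There is a deterministic, dominant strategy truthful, individually rational mechanism that selects a jury in $\mathcal F$ of cost at most $(1+\varepsilon)\min_{S\in\mathcal F}c(S)$. It uses $(n/\varepsilon)^{O(1/\varepsilon)}\log^2R$ tests and arithmetic operations.*

*Proof.* Order the ladders by level, with fixed tie breaking. Select $G(\tau,b)$ for the first $\tau$ with $G(\tau,b)\in\mathcal F$.

By Lemma 3.1, a cheapest jury $S^*\in\mathcal F$ fits a ladder of level at most $(1+\varepsilon)b(S^*)$. By Lemma 3.2(a), filling that ladder gives a member of $\mathcal F$. The total bid of the selected jury is at most the level of its ladder, which proves the ratio.

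Suppose an unselected worker raises its bid. By Lemma 3.2(b), the selected ladder yields the same jury. Any earlier ladder that now succeeded would also have succeeded before, by domination. So the outcome is unchanged, and the rule is monotone.

Pay each selected worker the supremum of the bids at which it is selected, and pay the others nothing. These threshold payments make a monotone rule truthful and individually rational [16]. They require at most $n|\Gamma|$ further runs. $\square$

To analyze learning, let $f^*(\tau,b)$ be the least error of a jury that fits $\tau$, or $\infty$ if none fits. On a good realization,

$$f^*(\tau,b)\le u_\ell(\tau,b)\le f^*(\tau,b)+w_\ell.\tag{3}$$

The first inequality follows from (U1). The second follows from (U2) and (U3), because the filled jury dominates the best fitting jury.

Define the gap
$$\Delta=\min_\lambda|f_\lambda-e|,\qquad\text{where } f_\lambda=\min\{f^*(\tau,c):\lambda(\tau)=\lambda\}.$$
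Every finite $f_\lambda$ is the error of some jury. So $\Delta$ is at least the separation $\min_S|f(S)-e|$ used in [2]. That minimum is over exponentially many numbers, while ours is over $\Lambda$ numbers. For any fixed crowd and costs, the targets $e$ with $\Delta<x$ have measure at most $2\Lambda x$.

**Lemma 4.1** *Suppose the realization is good and PL stops at bids $b$ with the pair $(\tau,h)$. Then:*

*(i) this is the first certified pair over all checkpoints, including future ones;*

*(ii) $b(J(b))\le(1+\varepsilon)\mathrm{OPT}(b)$;*

*(iii) every worker outside $J(b)$ is released.*

*Proof.* By the stopping test and (3), every ladder $\tau'$ of lower level has $f^*(\tau',b)>e$. By (3) again, it is not certified at any checkpoint. A pair of the same level at a future checkpoint comes after $(\tau,h)$ in the order. This proves (i).

By Lemma 3.1, an optimal jury fits a ladder of level at most $(1+\varepsilon)\mathrm{OPT}(b)$. That ladder has $f^*\le e$, so its level is at least $\lambda(\tau)\ge b(J(b))$. This proves (ii).

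For (iii), take $i\notin J(b)$ and $b'=(z,b_{-i})$ with $z\ge b_i$. By Lemma 3.2(b) and (U3), passing from $b$ to $b'$ decreases no value $u_\ell(\tau',\cdot)$. The pair $(\tau,h)$ keeps its jury and its value. Hence it is still the first certified pair, and the stopping test still passes at checkpoint $s(b)$. Thus $s(b')\le s(b)$.

Part (i), applied to $b'$, now gives $J(b')=J(b)$. This is condition (b) of Step 4. Since $i\notin J(b')$, we may repeat the argument starting from $b'$, which gives condition (a). $\square$

**Theorem 2** *Run PL on the true costs in setting (I), (W) or (C), and let $m$ be the number of exploration rounds. With probability at least $1-\mu$, the following hold.*

1. *Every task is answered by a rule with error at most $e$.*
2. *The workers hired for each task after exploration cost at most $(1+\varepsilon)\mathrm{OPT}(c)$. Hence the total cost is at most $(1+\varepsilon)T\,\mathrm{OPT}(c)+nRm$.*
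3. *If $\Delta>0$, then*
$$m=O\Big(\frac{n^2}{\Delta^2}\ln\frac n{\mu\Delta}\Big)\ \text{ in (I) and (W)},\qquad m=O\Big(\frac{n^4}{\Delta^2}\Big(n+\ln\frac1{\mu\Delta}\Big)\Big)\ \text{ in (C)}.$$

*PL does not need to know $\Delta$. Its hiring decisions take $(n/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(m,\log R)$ arithmetic operations. Claim 1 holds simultaneously for all bids. For the version designed for (C), it holds for every distribution of $X^t$.*

*Proof.* Exploration uses $S_0$ and exploitation uses a certified jury. So Claim 1 needs only (U1). Claim 2 follows from Lemma 4.1(ii) and (iii).

For Claim 3, consider a checkpoint with $w_\ell<\Delta$. Let $\lambda^*$ be the lowest level with $f_{\lambda^*}\le e$, which exists because $S_0$ fits some ladder. Then $f_{\lambda^*}\le e-\Delta$, so by (3) some ladder of that level is certified at $\ell$. Every ladder of lower level has $u_h\ge e+\Delta>e+w_\ell$ at every checkpoint $h$. So PL stops by checkpoint $\ell$.

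Solving $w_\ell<\Delta$ for $2^\ell$ gives the stated bounds. They also hold if the tasks run out first. The running time follows from Lemmas 3.1 and 3.3 and the $n|\Gamma|$ simulations in Step 4. $\square$

For independent workers, the dependence on $n$ and on the gap matches that of CCB [1] up to logarithmic factors.

**Theorem 3** *PL is ex-post monotone, including on realizations that are not good.*

*Proof.* We have $\mathcal A_i(b)=2^{s(b)}$ if $i$ is released, and $\mathcal A_i(b)=T$ otherwise. In the second case, no bid gives more tasks.

In the first case, conditions (a) and (b) hold on $[b_i,R)$, and hence on $[z,R)$ for every $z\ge b_i$. So $i$ is also released at bid $z$, after $2^{s(z,b_{-i})}\le2^{s(b)}$ tasks. $\square$

Thus Step 4 enforces monotonicity on every realization, and by Lemma 4.1 it adds no cost on good ones.

We now apply Theorem 4.1 of Babaioff, Kleinberg and Slivkins [3]. Given an ex-post monotone rule and $\zeta\in(0,1)$, it yields a mechanism that runs the rule once on randomly modified bids. For every realization, the mechanism is truthful in expectation over its own coins, and individually rational for every outcome of those coins. Its allocation equals the original one with probability at least $1-n\zeta$. We take $\zeta=\mu/n$.

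**Corollary 1** *In settings (I), (W) and (C), PL yields an ex-post truthful and universally ex-post individually rational mechanism. Claim 1 of Theorem 2 holds with probability at least $1-\mu$, and all three claims hold with probability at least $1-2\mu$.*

We next show that the exponent is unavoidable, even for a known crowd of honest workers. Gap-ETH [17, 18] asserts that, for some constant gap, randomized algorithms need time exponential in the number of clauses to distinguish satisfiable 3-CNF formulas from those that are far from satisfiable.

The standard reduction, with one triangle per clause and edges between contradictory literals, gives the form we use. There are constants $\beta,\kappa_0>0$ such that no $O(2^{\kappa_0L})$-time algorithm distinguishes $L$-vertex graphs with a vertex cover of size $K=2L/3$ from those whose vertex covers all have size at least $K+\beta L$.

**Theorem 4** *Assume Gap-ETH. There is $\kappa>0$ such that, for every sufficiently small fixed $\varepsilon$, no $O(n^{\kappa/\varepsilon})$-time algorithm solves the following problem. The input is a ranked crowd with an explicit list of types, costs in $(1,10n)$, numbers $e$ and $B$, and a safe jury. With $\nu=(\ln n)^{-7}$, distinguish between these cases:*

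- **Yes:** *some jury of cost at most $B$ has majority error at most $e-\nu$.*
- **No:** *every jury of cost at most $(1+\varepsilon)B$ has majority error greater than $e+\nu$.*

*Proof.* Take a graph on vertices $1,\dots,L$. We encode each vertex in the fraction of the jury that lies above a certain rank. All asymptotics are for $L\to\infty$ with $\varepsilon\le\beta/9$ fixed. Set
$$M=\Big\lfloor\frac{\beta}{9\varepsilon}\Big\rfloor,\quad \alpha_j=\Big(1+\frac1M\Big)^{j-L-1},\quad H=\frac M{\alpha_0},\quad \sigma=L^{-4},\quad k_0=\lceil10HL^5\rceil^2.$$

*Workers.* There are groups $0,\dots,L+1$, from best to worst. Group 0 has $\lfloor k_0\alpha_0\rfloor$ workers, and every other group has $k_0$. For $0\le j\le L$, define
$$y_j(i)=M\Big(\frac{\mathbf 1[\text{group of }i\le j]}{\alpha_j}-1\Big).$$
This is nonincreasing in the group index, and $|y_j(i)|\le H$. For a jury $S$ of size $k$, let $y_j$ be the average of $y_j(i)$ over $S$. Worker $i$ costs $2L+\frac1M\sum_{v=1}^Ly_v(i)\ge L$. Hence

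$$c(S)=k\Big(2L+\frac1M\sum_{v=1}^Ly_v\Big).\tag{4}$$

Put $B=k_0(2L+K/M)$. Add one infallible worker of cost $3B$ as the safe jury. It is too expensive to matter in either case, so we ignore it below. All costs lie in $(1,10n)$.

*Task types.* We create one type for each of the following expressions $\gamma$, with the stated weight.

| Kind | Expression $\gamma$ | Weight |
|---|---|---|
| base, for $0\le j\le L$ | $y_j$ | $L^4$ |
| edge, for each edge $uv$ | $y_u+y_v-1$ | $L^4$ |
| vertex, for $1\le v\le L$ | $y_v-1$ | $1$ |

Let $\gamma(i)$ be the value of the expression at worker $i$, and $\gamma(S)$ its average over $S$. On this type, worker $i$ is correct with probability
$$\frac12+\frac{\gamma(i)+2\sigma}{10H}\in[0,1].$$
For $k\ge k_0/2$, Hoeffding's inequality shows that the error on this type is

$$\le\exp(-L^2)\ \text{ if }\gamma(S)\ge-\sigma,\qquad\ge1-\exp(-L^2)\ \text{ if }\gamma(S)\le-3\sigma.\tag{5}$$

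One further *size* type has weight $L^3$. On it, each worker is correct with probability $\frac12+\frac1{2\sqrt{k_0}}$. Its error $\eta(k)$ is nonincreasing in $k$ by the Condorcet jury theorem. By the Berry–Esseen theorem, with $\Phi$ the standard normal distribution function,

$$\eta(k)=\Phi\big(-\sqrt{k/k_0}\big)+O(L^{-5})\qquad\text{for }k_0/2\le k\le2k_0.\tag{6}$$

Types are drawn in proportion to their weights, whose total is $Z=O(L^6)$. Every type respects the group order, so the crowd is ranked. Define $e$ by
$$Ze=L^3\eta(k_0)+L-K+\tfrac12 .$$
Since $\ln n=\Omega(L)$, we have $Z\nu\le1/4$ for large $L$.

*A small cover gives a Yes instance.* Let $\chi$ be the indicator of a cover of size $K$, with $\chi_0=0$. Choose $k_0$ workers so that, for each $j\le L$, exactly $\lfloor k_0\alpha_j(1+\chi_j/M)\rfloor$ lie in groups $0,\dots,j$. These counts are nondecreasing and at most $k_0$, because $\alpha_j(1+1/M)=\alpha_{j+1}$. So such a jury exists.

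It has $0\le\chi_j-y_j\le H/k_0\le\sigma/2$. By (4), it costs at most $B$. All base and edge expressions, and $K$ vertex expressions, are at least $-\sigma$. By (5),
$$Zf(S)\le L^3\eta(k_0)+L-K+o(1)\le Z(e-\nu).$$

*Large covers give a No instance.* Suppose all covers have size at least $K+\beta L$, and let $f(S)\le e+\nu$. Then

$$Zf(S)\le L^3\eta(k_0)+L-K+\tfrac34.\tag{7}$$

The size type alone gives $\eta(k)\le\eta(k_0)+L^{-2}$. By (6) and the monotonicity of $\eta$, it follows that $k\ge(1-1/L)k_0$. By (5) and (7), every base and edge expression exceeds $-3\sigma$, since each has weight $L^4$.

In particular $y_0>-3\sigma$, so $S$ has at least $k\alpha_0(1-3\sigma)$ members in group 0. The size of that group forces $k\le k_0/(1-3\sigma)$. By (6), $L^3\eta(k)\ge L^3\eta(k_0)-o(1)$.

The vertex types therefore contribute at most $L-K+\frac34+o(1)$ to (7). By (5), at least $K$ vertices have $y_v>1-3\sigma$. The set $C=\{v:y_v\ge1/3\}$ contains these vertices, and the edge expressions show that it is a vertex cover. Hence
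$$\sum_{v=1}^Ly_v\ge K+\frac{|C|-K}3-3\sigma L\ge K+\frac{\beta L}3-o(1).$$
By (4), $c(S)\ge B+k_0\big(\beta L/(3M)-O(1)\big)$. Since $B\le8Lk_0/3$,
$$\frac{c(S)}B\ge1+\frac\beta{8M}-o(1)>1+\varepsilon .$$

*Running time.* For large $L$ we have $n\le\exp(3L/M)$, and the construction takes time polynomial in $n$. Also $\varepsilon M\ge\beta/18$. An algorithm as in the statement would therefore solve the vertex cover problem in time $\exp(O(L/M))+O(\exp(54\kappa L/\beta))$. This contradicts Gap-ETH when $\kappa$ and $\varepsilon$ are small enough. $\square$

Finally, the ranking assumption cannot simply be dropped. The proof uses Set Cover, which Dean et al. [6] also use for their problem with many labels.

**Theorem 5** *For majority voting with an arbitrary, explicitly given distribution of $X^t$, it is NP-hard to approximate (1) within any constant factor, even with equal costs.*

*Proof.* Take a Set Cover instance with $N$ elements. Create one worker per set, and equally many padding workers. There are $N+1$ equally likely task types. On type 0, exactly the set workers are correct. On the type of an element, the correct workers are the padding workers and the sets containing that element. Put $e=1/(4(N+1))$, so that a jury is feasible exactly when it never errs.

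Suppose a feasible jury has $k_1$ set workers and $k_2$ padding workers. Type 0 forces $k_1>k_2$. Each element type then needs at least one correct set worker, so the chosen sets form a cover. Conversely, a cover of size $k$ together with $k-1$ padding workers is feasible.

An $a$-approximation for (1) thus gives a $2a$-approximation for Set Cover, which is NP-hard for every constant $a$ [19]. $\square$

## 5. SUMMARY AND FUTURE WORK

For ranked workers, with revealed labels and a known safe jury, assured accuracy can be learnt and procured truthfully in polynomial time, at a cost after exploration within any fixed factor $1+\varepsilon$ of the optimum. The constraint is the actual error probability, and errors may be correlated through the task. Under Gap-ETH, even a non-truthful algorithm that knows the crowd needs an exponent of the same order.

Several questions remain. The exponent is large for small $\varepsilon$, and our lower bound uses correlation, so faster schemes may exist for independent workers. The $n^5$ term in the exploration bound for correlated crowds is not shown to be necessary. As in [1], we bound the workers' total cost, and bounding the requester's payments is a separate problem. Optimally weighted voting in correlated crowds is also open.

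## 6. REFERENCES

[1] S. Jain, S. Gujar, O. Zoeter, and Y. Narahari. A quality assuring multi-armed bandit crowdsourcing mechanism with incentive compatible learning. In *AAMAS*, 2014.

[2] S. Jain, S. Gujar, S. Bhat, O. Zoeter, and Y. Narahari. An incentive compatible multi-armed-bandit crowdsourcing mechanism with quality assurance. arXiv:1406.7157. Journal version in *Artificial Intelligence*, 254, 2018.

[3] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM*, 2015. arXiv:1004.3630.

[4] C. C. Cao, J. She, Y. Tong, and L. Chen. Whom to ask? Jury selection for decision making tasks on micro-blog services. *PVLDB*, 2012.

[5] Y. Zheng, R. Cheng, S. Maniu, and L. Mo. On optimality of jury selection in crowdsourcing. In *EDBT*, 2015.

[6] A. Dean, Z. Zhang, S. Jasin, and Y. Liu. Multi-LLM query optimization. arXiv:2603.24617, 2026.

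[7] T. Y. Neoh, N. Teh, J. Q. Chooi, P. W. Goldberg, and M. Tambe. Efficient ensemble selection from binary and pairwise feedback. arXiv:2605.09588, 2026.

[8] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Comput.*, 2011.

[9] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. *Games Econ. Behav.*, 2008.

[10] Z. Huang, L. Wang, and Y. Zhou. Black-box reductions in mechanism design. In *APPROX*, 2011.

[11] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.

[12] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *STOC*, 2019.

[13] D. Gale. Optimal assignments in an ordered set: An application of matroid theory. *J. Combin. Theory*, 1968.

[14] N. B. Shah, S. Balakrishnan, and M. J. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. *IEEE Trans. Inf. Theory*, 2021.

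[15] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *Int. Econ. Rev.*, 1982.

[16] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

[17] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[18] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[19] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
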